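# On nonconvex operators and feedback cycles in systems of generalized vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Hou, Yu and Chen solved systems of generalized vector variational inequalities on compact convex sets under partial diagonal quasi-convexity and an openness condition, for upper semi-continuous operators with closed convex values. We drop the convexity of the values and determine the cost in terms of the directed graph that records which variable enters which condition. Suppose that the values of the $j$th operator have no reduced Čech cohomology over some fixed field in degrees below $m_j$, where $m_j=0$ is allowed. Suppose also that the graph is finite and that each cycle contains a finite-dimensional variable. We find a family of cycles, using each variable at most as often as its dimension, and a solution of the convexified system whose $j$th multiplier is a convex combination of at most $1+\lfloor r_j/(m_j+1)\rfloor$ points of the operator's value. Here $r_j$ counts the cycles of the family through that multiplier. For every such family, some system attains all these bounds at once. This yields a necessary and sufficient minimum cut condition for all systems with the given data to be solvable without convexification. We also give versions for arbitrary graphs and for coercive noncompact systems.

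**Keywords** Generalized vector variational inequalities · Nonconvex-valued operators · Coupling graph · Cycle packing · Minimum cut

## 1 Introduction

Systems of variational inequalities over product sets go back to Pang [13]. Ansari and Yao [2] treated set-valued operators, and Ansari, Schaible and Yao [1] treated vector values. Hou, Yu and Chen [11] combined both features with variable preference. Their $i$th inequality is evaluated at a multiplier $y_i\in T_i(x)$ and need not be convex in $y_i$ in any sense. The sets $T_i(x)$ are assumed convex only so that the Kakutani–Fan theorem applies. Later results such as [14] rest on the same theorem.

There are two classical substitutes for convex values. The first is acyclicity, introduced by Eilenberg and Montgomery [7] and applied to equilibrium problems in [5,12]. It can be weakened under dimension restrictions [3,9], and in minimax problems connectedness suffices when one variable ranges over an interval [15]. The second is to convexify the values and count the points that must be mixed. This is done with the Shapley–Folkman lemma in additive problems [17] and with Carathéodory's theorem in games of finite rank [18].

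A system has further structure, since each condition may involve only some of the variables. We ask: *given the pattern of coupling, how much convexity does each operator need, and what is lost if it has less?* To our knowledge this question has not been studied.

We show that the answer is determined by packings of feedback cycles. Under the remaining hypotheses of [11, Theorem 3.1], Theorem 3.1 below bounds the mixing in all multipliers by a single packing, or in general by a limit of packings. Theorem 3.2 shows that the bounds given by any packing can be attained simultaneously. Corollary 3.1 then identifies exactly how many cohomology groups of each operator's values must vanish to guarantee a solution with no mixing. For example, in a ring of inequalities with one scalar variable, connected values suffice for every operator, even if all other variables are infinite-dimensional.

The proof uses chain approximations, a familiar tool for acyclic maps (see [10]), together with Whitney forms [20] and de Rham's regularization [6]. Cycles appear as they do in the expansion of a determinant. That mechanism is known from structured linear systems [19] and from Datta's count of equilibria in generic graphical games [4].

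We now fix the model. Let $I$ and $J$ be disjoint index sets and let $V=I\cup J$. For $v\in V$, let $W_v$ be a nonempty convex subset of a locally convex Hausdorff space. Its dimension $d_v$ belongs to the compact space $\overline{\mathbb N}=\{0,1,\dots,\infty\}$. We write
$$X_i=W_i\ \ (i\in I),\qquad Y_j=W_j\ \ (j\in J),\qquad W_S=\prod_{v\in S}W_v,\qquad W=W_V,$$
and denote points of $W$ by $w=(x,y)$. The data are Hausdorff topological vector spaces $E_i$, functions $f_i:W\times X_i\to E_i$, and set-valued maps $C_i:X_i\to 2^{E_i}$ and $T_j:W\to 2^{Y_j}$.

(1) The weak system, SWGVVI, asks for $\bar w\in W$ with $\bar y_j\in T_j(\bar w)$ for all $j\in J$ and
$$f_i(\bar w,z_i)\notin-\operatorname{int}C_i(\bar x_i),\qquad\forall i\in I,\ z_i\in X_i.\tag{1.1}$$

(2) The strong system, SSGVVI, replaces (1.1) by
$$f_i(\bar w,z_i)\in C_i(\bar x_i),\qquad\forall i\in I,\ z_i\in X_i.\tag{1.2}$$

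In [11], $J$ is a copy of $I$, the operators depend only on $x$, and $f_i$ involves no multiplier except $y_i$. We also allow multipliers to be shared and to enter other operators.

Section 2 develops the tools and settles a finite-dimensional fixed point problem. Section 3 contains the existence theorems and their sharpness. Section 4 treats three special cases.

## 2 Preliminaries

**Definition 2.1** Let $D$ be a directed graph on $V$ with no loops at vertices of $I$, and put $N(v)=\{u:u\to v\}$. We call $D$ a *coupling graph* of the system if $T_j(w)$ depends only on $w_{N(j)}$, and $f_i(w,z_i)$ depends only on $w_{N(i)}$, $x_i$ and $z_i$.

A cycle will always be a simple directed cycle, possibly a loop.

**Definition 2.2** A *packing* is a finite family of cycles of $D$, with repetitions allowed, in which each vertex $v$ lies on at most $d_v$ members. Its *load* is the vector $r=(r_j)_{j\in J}$, where $r_j$ is the number of members through $j$. Let $\mathcal R$ be the set of loads, let $\overline{\mathcal R}$ be its closure in $\overline{\mathbb N}^J$, and put
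$$\kappa_j=\sup\{r_j:r\in\mathcal R\}.$$

**Remark 2.1** Let $V$ be finite. The max-flow min-cut theorem with vertex capacities [8] gives
$$\kappa_j=\min\Big\{\sum_{v\in S}d_v:\ S\subset V\text{ meets every cycle through }j\Big\},\tag{2.1}$$
where $S=\{j\}$ is allowed. If, in addition, every cycle contains a vertex of finite dimension, then $\mathcal R$ is finite and $\overline{\mathcal R}=\mathcal R$.

**Definition 2.3** ([11]) The function $f_i$ is *weak* (resp. *strong*) *partial diagonally quasi-convex* if, for every finite $\Lambda\subset X_i$ and every $w$ with $x_i\in\operatorname{co}\Lambda$, some $z\in\Lambda$ satisfies $f_i(w,z)\notin-\operatorname{int}C_i(x_i)$ (resp. $f_i(w,z)\in C_i(x_i)$).

**Definition 2.4** Let $m\in\overline{\mathbb N}$. A nonempty compact Hausdorff space $A$ is *acyclic below $m$* over a field $\mathbb F$ if its reduced Čech cohomology $\tilde H^q(A;\mathbb F)$ vanishes for $0\le q<m$.

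For $m=0$ this asks nothing more of $A$, and for $m=1$ it asks that $A$ be connected. Compact convex sets are acyclic below $\infty$.

For finite $k$, let $\operatorname{co}_kA$ be the set of convex combinations of at most $k$ points of $A$. Let $\operatorname{co}_\infty A$ be the closed convex hull. Put
$$k(q,m)=1+\Big\lfloor\frac q{m+1}\Big\rfloor ,$$
with the conventions $k(q,\infty)=1$ for all $q$, and $k(\infty,m)=\infty$ for finite $m$.

**Lemma 2.1** *All spaces below are compact Hausdorff, and the field is fixed.*

(a) *If $A$ maps continuously onto a simplex with all fibres acyclic below $m$, then $A$ is acyclic below $m$.*

(b) *If $A$ is acyclic below $m$ and $q$ is finite, then the join of $k(q,m)$ copies of $A$ is acyclic below $q$.*

*Proof* By the Vietoris–Begle theorem [16, Sect. 6.9], the map in (a) induces isomorphisms in cohomology in degrees below $m$. For (b), the Künneth formula for joins,
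$$\tilde H^{n+1}(A*B)\cong\bigoplus_{a+b=n}\tilde H^a(A)\otimes\tilde H^b(B),$$
shows that the $k$-fold join $A^{*k}$ is acyclic below $k(m+1)-1$. This number is at least $q$ when $k=k(q,m)$. □

**Lemma 2.2** *Let $T$ be upper semi-continuous, with nonempty closed values in a compact convex set. Suppose that $(w^\alpha,q^\alpha,y^\alpha)\to(w,q,y)$, where $q^\alpha\in\overline{\mathbb N}$ and $y^\alpha\in\operatorname{co}_{k(q^\alpha,m)}T(w^\alpha)$. Then $y\in\operatorname{co}_{k(q,m)}T(w)$.*

*Proof* The set $A=\operatorname{co}_{k(q,m)}T(w)$ is compact. Let $U$ be a closed convex neighbourhood of $0$. Eventually $k(q^\alpha,m)\le k(q,m)$ and $T(w^\alpha)\subset T(w)+U$, so $y^\alpha$ lies in the closed set $A+U$. Hence $y\in A+U$ for every such $U$. □

In the next two lemmas, $Q\subset\mathbb R^a$ is a cube, $Z$ is a compact Hausdorff space, and $\rho:Z\to\mathbb R^d$ is continuous. The map $T:Q\to2^Z$ is upper semi-continuous, with values acyclic below $m$ over $\mathbb F$.

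**Lemma 2.3** *Let $\mathcal K$ triangulate $Q$, and let $\mathcal L$ triangulate a $d$-simplex containing $\rho(Z)$. For a $q$-simplex $\sigma$ of $\mathcal K$, let $\mathcal L_\sigma$ be the smallest subcomplex containing $\operatorname{co}_{k(q,m)}\rho(T(\sigma))$. Then there is an augmentation-preserving chain map $\phi:C_*(\mathcal K;\mathbb Q)\to C_*(\mathcal L;\mathbb Q)$ such that each $\phi(\sigma)$ is supported in $\mathcal L_\sigma$.*

*Proof* The prime field is a direct summand of $\mathbb F$, so we may assume that $\mathbb F$ is $\mathbb Q$ or $\mathbb Z/p$. In the first case let $R=\mathbb Q$. In the second let $R=\mathbb Z/p^s$, with $s\ge1$ arbitrary. We first construct $\phi$ over $R$.

Let $\Gamma$ be the graph of $T$, and let $\Gamma_\sigma$ be its part over $\sigma$. Put
$$A=\Gamma^{*k(a,m)},\qquad A_\sigma=\Gamma_\sigma^{*k(\dim\sigma,m)}\subset A,$$
where a shorter join occupies the first factors. Then $A_\tau\subset A_\sigma$ whenever $\tau\subset\sigma$. By Lemma 2.1, $\tilde H^n(A_\sigma;\mathbb F)=0$ for $n<\dim\sigma$. Exact coefficient sequences give the same conclusion over $R$.

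For a nonempty closed set $B\subset A$, let $\bar C^*(B)$ be its augmented Alexander–Spanier complex over $R$, which computes $\tilde H^*(B;R)$ [16, Chap. 6]. Put $M_*(B)=\operatorname{Hom}_R(\bar C^*(B),R)$. Restriction of cochains is surjective, so $M_*(B)$ is a subcomplex of $M_*(A)$ that increases with $B$. Since $R$ is self-injective, $M_*(A_\sigma)$ is exact in degrees below $\dim\sigma$.

For each vertex $t$ of $\mathcal K$, choose $\psi(t)\in M_0(A_t)$ of augmentation $1$. By exactness and induction on dimension, choose $\psi(\sigma)\in M_{\dim\sigma}(A_\sigma)$ with $\partial\psi(\sigma)=\psi(\partial\sigma)$.

Define a continuous map $b:A\to|\mathcal L|$ by
$$b\Big(\sum_l\lambda_l(u_l,z_l)\Big)=\sum_l\lambda_l\rho(z_l).$$
For $\xi\in A$, let $\nu(\xi)$ be a vertex at which the barycentric coordinate of $b(\xi)$ is largest. Near $\xi$, the map $\nu$ takes values among the vertices of the smallest simplex containing $b(\xi)$. Composition with $\nu$ therefore defines a map of augmented cochain complexes $C^*(\mathcal L;R)\to\bar C^*(A)$. If a cochain vanishes on $\mathcal L_\sigma$, its image restricts to zero in $\bar C^*(A_\sigma)$. Hence the transposed map carries $M_*(A_\sigma)$ into $C_*(\mathcal L_\sigma;R)$. Composing it with $\psi$ gives $\phi$ over $R$.

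It remains to pass to $\mathbb Q$ when $\mathbb F=\mathbb Z/p$. The requirements on the coefficients of $\phi$ form a finite linear system $G\xi=g$ with integer entries, and we have solved it modulo every $p^s$. If it had no rational solution, some integer row vector $h$ would satisfy $hG=0$ and $hg\ne0$. But $hg$ would then be divisible by every $p^s$, which is impossible. □

**Lemma 2.4** *For each $\varepsilon>0$ there is a smooth closed $d$-form $\theta=\sum_q\theta^q$ on $Q\times\mathbb R^d$, where $\theta^q$ has degree $q$ in the differentials of $u\in Q$ and degree $d-q$ in those of $y\in\mathbb R^d$, such that:*

(a) *the integral of $\theta$ over each fibre $\{u\}\times\mathbb R^d$ is $1$;*

(b) *if $\theta^q(u,y)\neq0$, then $y$ lies within $2\varepsilon$ of $\operatorname{co}_{k(q,m)}\rho(T(B_\varepsilon(u)))$, where $B_\varepsilon(u)$ is the ball in $Q$.*

*Proof* Apply Lemma 2.3 to triangulations of mesh less than $\varepsilon$. Take a smooth partition of unity $(\lambda_t)$ on $Q$ with supports in the open stars of the vertices of $\mathcal K$. The Whitney form [20] of $\sigma=[t_0,\dots,t_q]$ is
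$$\omega_\sigma=q!\sum_{l=0}^q(-1)^l\lambda_{t_l}\,\mathrm d\lambda_{t_0}\wedge\dots\wedge\widehat{\mathrm d\lambda_{t_l}}\wedge\dots\wedge\mathrm d\lambda_{t_q}.$$
These forms satisfy $\mathrm d\omega_\sigma=\sum_\tau[\tau:\sigma]\,\omega_\tau$, where $[\tau:\sigma]$ is the coefficient of $\sigma$ in $\partial\tau$. Moreover, $\omega_\sigma(u)\ne0$ implies $\sigma\subset B_\varepsilon(u)$.

Regard a $q$-chain $c$ of $\mathcal L$ as a current in $\mathbb R^d$, and convolve it with a mollifier of radius $\varepsilon$ [6]. The result is a smooth $(d-q)$-form $S(c)$ supported within $\varepsilon$ of the support of $c$. After choosing a sign in each degree, we have $\mathrm dS(c)=S(\partial c)$, and $\int S(c)=1$ when $c$ is a vertex. Set
$$\theta^q=s_q\sum_{\dim\sigma=q}\omega_\sigma\wedge S(\phi(\sigma)),\qquad s_q=(-1)^{q(q-1)/2}.$$
For a $(q+1)$-simplex $\tau$, the term $\omega_\tau\wedge S(\phi(\partial\tau))$ occurs in $\mathrm d\theta$ with coefficient $s_q+(-1)^{q+1}s_{q+1}=0$. Thus $\theta$ is closed. Its restriction to a fibre is $\sum_t\lambda_t(u)S(\phi(t))$, which gives (a). Property (b) follows from the supports of $\omega_\sigma$ and $\phi(\sigma)$. □

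The next lemma is the central step.

**Lemma 2.5** *Let $D$ be a directed graph on a finite set $V=J$, and let each $W_v\subset\mathbb R^{d_v}$ be compact and convex. Let $Z_v$ be compact Hausdorff and $\rho_v:Z_v\to W_v$ continuous. Let $T_v:W_{N(v)}\to2^{Z_v}$ be upper semi-continuous, with values acyclic below $m_v$ over a field $\mathbb F_v$. Then there exist $w\in W$ and $r\in\mathcal R$ such that*
$$w_v\in\operatorname{co}_{k(r_v,m_v)}\rho_v\big(T_v(w_{N(v)})\big),\qquad\forall v\in V.\tag{2.2}$$

*Proof* Vertices of dimension $0$ may be deleted. Choose cubes $Q_v$, centred at $0$, whose interiors contain the closed unit neighbourhoods of the sets $W_v$. Put $Q=\prod_vQ_v$ and $n=\sum_vd_v$. Extend $T_v$ to $Q_{N(v)}$ by composing with the nearest point retractions $Q_u\to W_u$.

For $\varepsilon<1/2$, let $\theta_v$ be the form on $Q_{N(v)}\times\mathbb R^{d_v}$ given by Lemma 2.4. On $[0,1]\times Q$ define
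$$\pi_v(t,w)=(t\,w_{N(v)},\,w_v),\qquad\Theta=\bigwedge_{v\in V}\pi_v^*\theta_v .$$
The $n$-form $\Theta$ is closed, and it vanishes near $[0,1]\times\partial Q$ by Lemma 2.4(b). Its integral over $\{0\}\times Q$ is $1$ by Lemma 2.4(a). By Stokes' theorem, so is its integral over $\{1\}\times Q$. Hence its restriction to $\{1\}\times Q$ is nonzero at some point $w^\varepsilon$.

Expand each $\theta_v$ into monomials. Some choice of one monomial for every $v$ has a nonzero product at $w^\varepsilon$. Suppose that the monomial chosen for $v$ belongs to $\theta_v^{r_v}$. It contains $r_v$ *input* differentials, from the factor $Q_{N(v)}$, and $d_v-r_v$ *output* differentials, from the factor $\mathbb R^{d_v}$. For an arc $u\to v$, let $c(u,v)$ be the number of input differentials of this monomial that belong to $w_u$. Then
$$\sum_uc(u,v)=r_v\le d_v .$$
Each of the $n$ coordinate differentials occurs exactly once in the product. Of the $d_u$ differentials of $w_u$, exactly $d_u-r_u$ occur as outputs, so the others occur as inputs. Therefore
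$$\sum_vc(u,v)=r_u .$$
Thus $c$ is a nonnegative integer circulation on $D$. It decomposes into cycles, and exactly $r_v$ of them pass through $v$. Hence $r\in\mathcal R$.

By Lemma 2.4(b), for every $v$ the point $w_v^\varepsilon$ lies within $2\varepsilon$ of
$$\operatorname{co}_{k(r_v,m_v)}\rho_v\big(T_v(B_\varepsilon(w^\varepsilon_{N(v)}))\big).$$
Since $\mathcal R$ is finite, we can let $\varepsilon\to0$ along a sequence for which $r$ is constant and $w^\varepsilon\to w$. Upper semi-continuity gives (2.2) for the extended maps. In particular $w\in W$, where they agree with the original maps. □

## 3 Existence results

We begin with the weak system on compact sets. The index sets and the dimensions are arbitrary.

**Theorem 3.1** *Let every $W_v$ be compact, and let $D$ be a coupling graph. Suppose that:*

(1) *each $f_i$ is weak partial diagonally quasi-convex;*

(2) *for each $i\in I$ and $z_i\in X_i$, the set $\{w:f_i(w,z_i)\in-\operatorname{int}C_i(x_i)\}$ is open;*

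(3) *each $T_j$ is upper semi-continuous, with nonempty compact values that are acyclic below $m_j$ over a field $\mathbb F_j$.*

*Then there exist $r\in\overline{\mathcal R}$ and a point $\bar w\in W$ that satisfies (1.1) and*
$$\bar y_j\in\operatorname{co}_{k(r_j,m_j)}T_j(\bar w),\qquad\forall j\in J.\tag{3.1}$$

*Proof* *Step 1: the case $I=\emptyset$.* Fix $w^0\in W$. Let $\alpha$ consist of a finite set $F\subset V$ and, for each $v\in F$, a convex neighbourhood $U_v$ of $0$. For $v\in F$ take a Schauder projection, that is, a continuous map $\rho_v$ from $W_v$ into a polytope $W'_v\subset W_v$ with $\rho_v(z)-z\in U_v$ for all $z$.

Freeze the coordinates outside $F$ at $w^0$. Apply Lemma 2.5 to the polytopes $W'_v$ and the subgraph on $F$, with $Z_v=W_v$. Since $\dim W'_v\le d_v$, the resulting packing is also a packing for the original data. We obtain $w^\alpha\in W$, $r^\alpha\in\mathcal R$, and points
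$$y_v^\alpha\in\operatorname{co}_{k(r_v^\alpha,m_v)}T_v(w^\alpha)\quad\text{with}\quad w_v^\alpha-y_v^\alpha\in U_v,\qquad v\in F.$$
Let $F$ increase and the $U_v$ shrink. A subnet of $(w^\alpha,r^\alpha)$ converges to some $(\bar w,r)\in W\times\overline{\mathcal R}$, and along it $y_v^\alpha\to\bar w_v$. Lemma 2.2 gives (3.1).

*Step 2: the general case.* Put
$$P_i(w)=\{z\in X_i:f_i(w,z)\in-\operatorname{int}C_i(x_i)\}.$$
Condition (1) says that $x_i\notin\operatorname{co}P_i(w)$. Let $\Sigma$ be the set of points that satisfy (3.1) for some $r\in\overline{\mathcal R}$. By Lemma 2.2 it is the projection of a closed subset of $W\times\overline{\mathcal R}$, so it is compact.

Suppose that no point of $\Sigma$ satisfies (1.1). Then $\Sigma$ is covered by the open sets $\{w:z\in P_i(w)\}$. Each of these depends only on $x_i$ and $w_{N(i)}$. By Urysohn's lemma on $W_{N(i)\cup\{i\}}$ and the compactness of $\Sigma$, there are finitely many indices $i_l$, points $z_l\in X_{i_l}$ and continuous functions $\beta_l\ge0$ such that:

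- $\beta_l$ depends only on $x_{i_l}$ and $w_{N(i_l)}$;
- $\beta_l(w)>0$ implies $z_l\in P_{i_l}(w)$;
- $\sum_l\beta_l\le1$ on $W$, and $\sum_l\beta_l>0$ on $\Sigma$.

Define $h_i:W\to X_i$ by
$$h_i(w)=x_i+\sum_{l:\,i_l=i}\beta_l(w)(z_l-x_i).$$
Add a loop at every $i\in I$, and treat $i$ as the index of the operator $\{h_i\}$, with $m_i=\infty$. The new loops do not change the loads on $J$. Step 1 therefore gives $w\in\Sigma$ with $h_i(w)=x_i$ for all $i$.

Some $\beta_l(w)$ is positive. For $i=i_l$, the equation $h_i(w)=x_i$ expresses $x_i$ as a convex combination of points of $P_i(w)$. This contradicts (1). □

**Remark 3.1** For convex values we may take $m_j=\infty$, and (3.1) becomes $\bar y_j\in T_j(\bar w)$. This recovers [11, Theorem 3.1], without metrizability. The fields $\mathbb F_j$ may have different characteristics.

**Remark 3.2** A single load controls all the multipliers. Suppose, for example, that every cycle passes through one scalar variable. A packing then has at most one member. If $V$ is finite, all multipliers outside one cycle are exact, and each multiplier on that cycle mixes at most two points. This holds with all $m_j=0$.

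The next theorem shows that every load occurs.

**Theorem 3.2** *Let $D$ be any directed graph on $V$ without loops at $I$, let $d_v,m_j\in\overline{\mathbb N}$, and let $r\in\mathcal R$. There is a system with coupling graph $D$ that satisfies the hypotheses of Theorem 3.1, over any fields, and has the following properties.*

(a) *$W_v=[-2,2]^{d_v}$, $E_i=\mathbb R$ and $C_i\equiv[0,\infty)$. Each $f_i$ is continuous, and affine in $z_i$.*

(b) *If $\bar w$ satisfies (1.1) and $\bar y_j\in\operatorname{co}_{k_j}T_j(\bar w)$ for all $j$, where $1\le k_j\le\infty$, then $k_j\ge k(r_j,m_j)$ for all $j$.*

Here $[-2,2]^\infty$ is the Hilbert cube.

*Proof* Take a packing with load $r$. For each member $\gamma$ and each vertex $v$ on $\gamma$, reserve a separate coordinate $w_{v,\gamma}$ of $w_v$. Put
$$u_{v,\gamma}(w)=\pm\,w_{v',\gamma},$$
where $v'$ precedes $v$ on $\gamma$, and the minus sign is used at exactly one vertex of $\gamma$. For $i\in I$ define
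$$f_i(w,z)=\sum_{\gamma\ni i}\big(x_{i,\gamma}-u_{i,\gamma}(w)\big)\big(z_\gamma-x_{i,\gamma}\big).$$
This function is continuous, is affine in $z$, and vanishes at $z=x_i$. Hence conditions (1) and (2) hold. Taking $z_\gamma=u_{i,\gamma}(\bar w)$ shows that (1.1) forces $\bar x_{i,\gamma}=u_{i,\gamma}(\bar w)$.

If $r_j=0$, let $T_j\equiv\{0\}$. Otherwise triangulate the cube $[-1,1]^{r_j}$ in the reserved coordinates. Choose $e_j\in(-1,1)^{r_j}$ outside the convex hull of every set of at most $r_j$ vertices of this triangulation. This is possible because those hulls have measure zero. Consider the face
$$\Phi_j(w)=\{y\in[-1,1]^{r_j}:\ y_\gamma=\operatorname{sign}u_{j,\gamma}(w)\text{ whenever }u_{j,\gamma}(w)\ne0\}.$$
Let $T_j(w)$ be the $m_j$-skeleton of this triangulated face, translated by $-e_j$, with all unreserved coordinates equal to $0$. The $m_j$-skeleton of a contractible complex is acyclic below $m_j$ over every field. Also $\Phi_j(w')\subset\Phi_j(w)$ for $w'$ near $w$. Thus condition (3) holds.

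Let $\bar w$ be as in (b). At vertices of either kind, $u_{v,\gamma}(\bar w)\ne0$ implies that $\bar w_{v,\gamma}$ is nonzero and has the same sign. If a reserved coordinate were nonzero, one trip around its cycle would show that it also has the opposite sign. Hence all reserved coordinates vanish.

There is nothing to prove if $r_j=0$, $m_j=\infty$ or $k_j=\infty$. In the remaining case, $0\in\operatorname{co}_{k_j}T_j(\bar w)$ puts $e_j$ in the convex hull of at most $k_j(m_j+1)$ vertices. Therefore $k_j(m_j+1)>r_j$, which means $k_j\ge k(r_j,m_j)$. □

If $D$ comes from the model of [11], the system just constructed belongs to that model. We do not assert that limit loads outside $\mathcal R$ are attained. They are not needed for the following criterion.

**Corollary 3.1** *Fix $D$, the dimensions $d_v$ and the numbers $m_j$. Every SWGVVI with these data that satisfies the hypotheses of Theorem 3.1 has a solution if and only if*
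$$m_j\ge\kappa_j,\qquad\forall j\in J.$$
*For finite $V$, the threshold $\kappa_j$ is the minimum cut (2.1).*

*Proof* Every $r\in\overline{\mathcal R}$ satisfies $r_j\le\kappa_j$. If $m_j\ge\kappa_j$ for all $j$, then $k(r_j,m_j)=1$ and Theorem 3.1 gives a solution. If $m_j<\kappa_j$ for some $j$, there is $r\in\mathcal R$ with $r_j\ge m_j+1$. Then $k(r_j,m_j)\ge2$, and the system of Theorem 3.2 has no solution. □

We turn to noncompact sets, where the graph also shows which conditions must be uniformly coercive. Let $K\subset W_v$ be nonempty, compact and convex, and let $A\subset W_{N(v)}$. We say that $K$ *confines $v$ over $A$* if the following holds for every $w$ with $w_{N(v)}\in A$:

- if $v=j\in J$, then $T_j(w)\subset K$;
- if $v=i\in I$ and $x_i\notin K$, then $P_i(w)\cap K\ne\emptyset$.

Here $P_i$ is as in the proof of Theorem 3.1.

**Theorem 3.3** *Let each $W_v$ be a closed convex subset of a complete locally convex Hausdorff space, and let $D$ be a coupling graph. Suppose that conditions (1)–(3) of Theorem 3.1 hold, and that:*

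(4) *each $i\in I$ can be confined over every compact subset of $W_{N(i)}$;*

(5) *there is $B\subset V$ such that each $v\in B$ can be confined over all of $W_{N(v)}$, and $V\setminus B$ contains no infinite walk $\cdots\to v_2\to v_1\to v_0$.*

*Then the conclusion of Theorem 3.1 holds.*

For finite $V$, the last requirement in (5) says that $B$ meets every cycle.

*Proof* The map $T_j$ sends compact sets to compact sets, whose closed convex hulls are compact. Thus the property in (4) also holds for $j\in J$. By (5), the arc relation on $V\setminus B$ is well founded. For $v\in B$, choose $K_v$ confining $v$ over $W_{N(v)}$. For $v\notin B$, choose recursively $K_v$ confining $v$ over $\prod_{u\in N(v)}K_u$. Put $K=\prod_vK_v$.

Take finite sets $\Lambda_i\subset X_i$, only finitely many of them nonempty, and put $A_i=\operatorname{co}(K_i\cup\Lambda_i)$. For $j\in J\cap B$ put $A_j=K_j$. For $j\in J\setminus B$, choose recursively $A_j$ confining $j$ over $\prod_{u\in N(j)}A_u$. Theorem 3.1 applies on $\prod_vA_v$. It gives $r\in\overline{\mathcal R}$ and a point $w$ that satisfies (3.1) and $P_i(w)\cap A_i=\emptyset$ for all $i$.

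Confinement gives $w_v\in K_v$ for $v\in B$, and then for all $v$ by well-founded induction. Hence the set
$$\{(w,r)\in K\times\overline{\mathcal R}:\ \text{(3.1) holds and }P_i(w)\cap\Lambda_i=\emptyset\text{ for all }i\}$$
is nonempty. It is closed by (2) and Lemma 2.2, and it decreases as the $\Lambda_i$ grow. By compactness all these sets have a common point, which is the required pair. □

**Remark 3.3** The condition on walks cannot be dropped. A walk as in (5) contains a cycle or an infinite backward path. Along it take $W_v=\mathbb R$ and impose $w_v=|w_u|+1$, where $u$ precedes $v$. This can be done by a single-valued operator, or by $f_i=(x_i-|w_u|-1)(z-x_i)$. Let all other $W_v$ be points. Conditions (1)–(4) hold, but there is no solution.

**Remark 3.4** We do not use the coercivity condition of [11, Theorem 3.2]. As stated there, it requires a point $\bar z_i$ to violate the $i$th inequality for every $i$ and every $x\notin\prod_lK_l$. If $K_l\ne X_l$ and $i\ne l$, take $x_l\notin K_l$ and $x_i=\bar z_i$. This contradicts partial diagonal quasi-convexity with $\Lambda=\{\bar z_i\}$. For two or more inequalities, that condition therefore forces all $X_l$ to be compact.

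The strong system behaves in the same way.

**Theorem 3.4** *Replace "weak" by "strong" in condition (1). Replace the relation $f_i\in-\operatorname{int}C_i$ by $f_i\notin C_i$ in condition (2) and in the definition of $P_i$. Then Theorems 3.1–3.3 and Corollary 3.1 hold for SSGVVI, with (1.2) in place of (1.1).*

*Proof* The existence proofs use $f_i$ only through $P_i$. They need that $x_i\notin\operatorname{co}P_i(w)$, that the sets $\{w:z\in P_i(w)\}$ are open, and that $P_i$ depends only on $x_i$ and $w_{N(i)}$. These properties persist. In the scalar systems of Theorem 3.2, conditions (1.1) and (1.2) coincide. □

## 4 Applications

**Case I** A ring of generalized variational inequalities.

Consider systems of the kind studied in [2], indexed by $\mathbb Z/n$, in which each operator depends on the preceding variable.

**Theorem 4.1** *For $i\in\mathbb Z/n$, let $X_i$ and $Y_i$ be nonempty compact convex subsets of locally convex Hausdorff spaces, and suppose that one of these sets has finite dimension $d$. Let $\varphi_i:X_i\times X_i\times Y_i\to\mathbb R$ and $T_i:X_{i-1}\to2^{Y_i}$ satisfy:*

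(1) *$\max_{z\in\Lambda}\varphi_i(x_i,z,y_i)\ge0$ whenever $\Lambda\subset X_i$ is finite, $x_i\in\operatorname{co}\Lambda$ and $y_i\in Y_i$;*

(2) *$\{(x_i,y_i):\varphi_i(x_i,z,y_i)<0\}$ is open for each $z\in X_i$;*

(3) *$T_i$ is upper semi-continuous, with values acyclic below $m_i$ over a field $\mathbb F_i$.*

*Then there exist $\bar x_i\in X_i$ and $\bar y_i\in\operatorname{co}_{k(d,m_i)}T_i(\bar x_{i-1})$ such that $\varphi_i(\bar x_i,z,\bar y_i)\ge0$ for all $i$ and all $z\in X_i$.*

*Proof* The arcs $x_{i-1}\to y_i\to x_i$ form a coupling graph with a single cycle, so every load is at most $d$. Apply Theorem 3.1. □

**Remark 4.1** If one $X_i$ is an interval and all values are connected, we obtain $\bar y_i\in T_i(\bar x_{i-1})$ for every $i$. An operator far from that interval may have both an infinite-dimensional domain and an infinite-dimensional range.

**Case II** Games on directed graphs.

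Let the players be the vertices of a finite directed graph without loops. Player $v$ has a compact Hausdorff action space $A_v$ and a continuous payoff that depends on the actions of $v$ and $N(v)$. Suppose that the mixed strategy $\mu_v$ affects the expected payoffs of the other players only through $\int\psi_v\,\mathrm d\mu_v$, where $\psi_v:A_v\to\mathbb R^{d_v}$ is continuous. If no such map is given, put $d_v=\infty$. For finite $A_v$ one can always take $d_v=|A_v|-1$.

**Theorem 4.2** *Suppose that every cycle contains a player with $d_v<\infty$. Suppose also that the set of pure best replies of $v$ to each mixed profile is acyclic below $m_v$ over a field $\mathbb F_v$. Then there are a packing with load $r$ and a mixed Nash equilibrium in which each player $v$ uses at most $k(r_v,m_v)$ actions.*

*Proof* Replace $v$ by two operator vertices $v'\to v''$, and each arc $u\to v$ by $u''\to v'$. Let $W_{v'}$ be the space of Radon probability measures on $A_v$, with the weak* topology. Let $W_{v''}$ be its image under $\mu\mapsto\int\psi_v\,\mathrm d\mu$, or under the identity if $d_v=\infty$. Take this map as $T_{v''}$, with $m_{v''}=\infty$.

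A continuous surjection between compact Hausdorff spaces is a quotient map. Hence the payoff of $v$ is a continuous function of its own action and of $(w_{u''})_{u\in N(v)}$. Let $T_{v'}$ consist of the Dirac masses at the best replies. This map is upper semi-continuous, with values acyclic below $m_v$.

Packings of the new graph give packings of the original one. The result follows from Theorem 3.1, with $I=\emptyset$, and Remark 2.1. □

**Remark 4.2** Since $r_v\le d_v$, this sharpens the existence of equilibria with at most $d_v+1$ actions per player [18]. For instance, take a directed ring in which one player has two actions. There is an equilibrium in which nobody mixes more than two actions, and every player whose best reply sets are connected plays a pure action.

**Case III** Systems with eigenvector constraints.

Let $Y_j$ be the set of positive semidefinite Hermitian matrices of a given size and trace one. Let $H_j(w)$ be a Hermitian matrix that depends continuously on $w_{N(j)}$. We call $T_j$ a *ground state operator* if $T_j(w)$ consists of the rank one orthogonal projections $y$ that minimize $\operatorname{tr}(H_j(w)y)$. Its value is not acyclic when the lowest eigenvalue is multiple.

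**Theorem 4.3** *Let every $W_v$ be compact, and let conditions (1) and (2) of Theorem 3.1 hold. Suppose that each $T_j$ is either upper semi-continuous with nonempty closed convex values, or a ground state operator with $\kappa_j\le2$. Then SWGVVI has a solution.*

*Proof* A ground state operator has closed graph. Its values are complex projective spaces, which are acyclic below $2$. Apply Corollary 3.1. □

**Remark 4.3** If $y_j$ enters the system only through two real linear functionals, one can argue instead with the Toeplitz–Hausdorff theorem. In Theorem 4.3 the dependence may be nonlinear, and the cut may lie anywhere in the graph. The bound $2$ cannot be raised. For $2\times2$ matrices, take a single loop with $H(y)=y$, so that $\kappa=3$. No rank one projection is a ground state of itself.
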